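# A Square-Root Law for Learning Graph Connectivity from Partially Observed Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

How many cascades are needed to learn a graph when only a fraction $r$ of the infection times is logged? For the independent cascade model with known seeds on tree-like base graphs, Woo, Ok and Yi proved a sample bound proportional to $1/r$. We determine how far this dependence can be improved.

Our main result holds on every directed graph whose transmission probabilities are bounded away from one. To identify a graph with $m$ edges among its single-edge deletions, the sampled cascades must contain $\Omega\big(m\log m/(\sqrt r\log^{5/2}(2/r))\big)$ infections in expectation. The constant does not depend on the size or degrees of the graph, the seeds, the time horizon, or the rule that selects the logs.

The exponent $1/2$ is optimal. For critical cascades on regular subgraphs of tree-like base graphs, with sparse seeds and horizon at least $r^{-1/2}$, missing logs increase the sample complexity by a factor $\Theta(r^{-1/2})$. In the worst case over true graphs, the factor $1/r$ remains necessary.

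## 1 Introduction

The edges that carry an epidemic or a rumor are usually inferred from the times at which nodes become infected. Collecting these times is costly, so it matters how much is lost when most of them are missing.

Woo, Ok and Yi [2020] study this problem in the independent cascade (IC) model, where the seeds are known and each node reveals its time with probability $r$. On locally tree-like base graphs with sparse seeds, their algorithm `ITRES` recovers the true graph with probability $1-\delta$ from

$$O\!\left(\frac{d\log(nD/\delta)}{r\,\theta_0\,\alpha}\right),\qquad \alpha=\sum_{t=1}^T\eta^t, \tag{1}$$

cascades. Here $n$ is the number of nodes, $d$ and $D$ are the true and base in-degrees, $\theta_0$ is the seed probability, $T$ is the horizon, and $\eta$ is $d$ times the transmission probability. A cascade costs $rn$ logs, so the total cost in (1) does not depend on $r$. The authors also ask whether a fixed budget is better spent on a few complete cascades or on many partial ones.

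One log can say much more than (1) suggests. An infection far from the seed may certify a whole path of edges, and on a general graph its time depends on many competing paths. The identity of one infected node can carry $\log n$ bits. Counting bits therefore does not exclude large graphs on which one log in a thousand is nearly as informative as all the logs together.

We prove three results.

- **The factor $1/r$ can be reduced to $1/\sqrt r$** (Theorem 4.1). For true graphs with regular in- and out-degrees, tree-like base graphs and sparse seeds, we find the sample complexity up to constants when transmission probabilities are bounded away from one. If $\eta=1$ and $T\ge r^{-1/2}$, partial observation needs only a $\Theta(\sqrt r)$ fraction of the logs that full observation needs. This happens on graphs satisfying all the hypotheses of (1).
- **No graph allows a better exponent** (Theorem 4.2, the main result). If transmission probabilities are bounded away from one, a cascade carries $O(\sqrt r\log^{5/2}(2/r))$ information per infection about the presence of individual edges. This holds for random logs, for optimally placed sensors, and even for logs selected after the whole cascade has been seen.
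- **The worst case does not improve** (Theorem 4.3). For $d<D$, $T\ge3$, transmission probability at most $1/2$ and large $n$, the bound (1) with $\delta=1/4$ is minimax optimal on every base graph that it covers.

### 1.1 Related Work

Netrapalli and Sanghavi [2012] derive lower bounds for fully observed cascades by adding up the entropies of the individual infection times. Woo et al. [2020, Theorem 4.2] extend this method to partial observation, and theirs is the closest earlier lower bound. The method allows about $r\log(1/\theta_0)$ information per infection. For fixed $r$, this diverges as seeds become sparse, while our bound does not. The entropy estimate remains the better one when $r$ is below roughly $\log^{-2}(1/\theta_0)$.

Abrahao et al. [2013] and Park and Honorio [2016] prove lower bounds for particular graph families under full observation. The former also compare graphs that differ in one edge. Lokhov [2016] and Hoffmann and Caramanis [2019] give algorithms for incomplete and noisy times, respectively.

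Square roots are familiar in percolation, where randomly revealed nodes are called a ghost field [Aizenman and Barsky, 1987]. It is classical that a critical branching process meets a ghost field of density $r$ with probability of order $\sqrt r$. Hutchcroft [2020], building on Aizenman, Kesten and Newman [1987], proves a square-root bound for a two-cluster event on all unimodular transitive graphs. That inequality uses symmetry and concerns connectivity alone. Ours must handle arbitrary directed graphs and exact times.

Our proof borrows three ideas. Monotone decision trees of depth $k$ have total influence $O(\sqrt k)$ [O'Donnell and Servedio, 2007], and Lemma A.1 is a change-of-measure form of this principle. Two-type competition is monotone, as in Häggström and Pemantle [1998]. Finally, information can be averaged over a random subset of coordinates, as in Han's inequality [Cover and Thomas, 2006].

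## 2 Model and Goal

**Base and true graphs.** The base graph $G=(V,E)$ is a known directed graph on $n$ nodes, without loops or parallel edges. The true graph $G^+=(V,E^+)$ is a subgraph with $m$ edges. Edge $e$ has transmission probability $\theta_e$. We write $G^+-e$ for $G^+$ with $e$ deleted. Logarithms are natural.

**Cascade model.** We use the live-edge form of the IC model [Kempe et al., 2003]. Each $e\in E^+$ is independently *open* with probability $\theta_e$. Given a seed set $S$ and a horizon $T$, the time $t_v$ is the length of a shortest open path from $S$ to $v$ if that length is at most $T$. Otherwise $t_v=\infty$. Taking $T=n$ lets the cascade run to completion. Let $M$ be the number of infected non-seed nodes, and let $\mu=\mathbb E M$.

**Observation structure.** Let $O$ be a finite-valued auxiliary random variable. The pair $(S,O)$ may have any law, independent of the edge states. A *logging rule* is a function of $O$ and all the times. It returns a set $J$ of infected non-seed nodes. One sample is

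$$Y=\big(S,\;O,\;\{(v,t_v):v\in J\}\big),$$

and its law is $P_{G^+}$. The rule and the law of $(S,O)$ stay fixed when the true graph varies. The rule has *rate at most $r$* on $G^+$ if $\mathbb E|J|\le r\mu$, where $0<r\le1$.

The homogeneous, heterogeneous and fixed observation scenarios of Woo et al. are special cases. In each, $O$ is the set of revealed nodes and $J$ consists of its infected non-seed members.

**Goal.** Let $C^*_\delta(G^+)$ be the least number of independent samples for which some algorithm outputs the true graph with probability at least $1-\delta$ whenever it belongs to

$$\{G^+\}\cup\{G^+-e:e\in E^+\}. \tag{2}$$

The algorithm may know this family and all parameters. Lower bounds on $C^*_\delta(G^+)$ thus apply even to algorithms designed for $G^+$.

## 3 Algorithm

### 3.1 Rationale

Suppose that a cascade has one seed, and that the base graph offers only one short route from it to an infected node. A log at that node certifies the whole route. An edge is then learned when any node infected through it is revealed. This is a simple version of the time recovery step of `ITRES`. The gain over (1) comes from counting these downstream logs in the analysis.

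### 3.2 TRACE: Description

> **Input:** the base graph and $C$ samples.
>
> For each sample with exactly one seed $s$, and each $w\in J$, mark the edges of a shortest path in $G$ from $s$ to $w$.
>
> **Output:** all marked edges.

**Running time.** One breadth-first search per sample suffices, for a total of $O(C(|V|+|E|))$.

## 4 Analysis

The first two assumptions below are those of Woo et al. The main inequality of Theorem 4.2 uses none of the three.

**A1.** All in-degrees are $D$ in $G$ and $d$ in $G^+$. All transmission probabilities equal $\theta>0$, and $\eta=d\theta$. Nodes are seeds independently with probability $\theta_0>0$.

**A2.** Seeds are known, and each node is revealed with probability $r$, independently of everything else.

**A3.** From any node to any node, $G$ has at most one directed walk of length at most $T$, counting the empty walk. All out-degrees of $G^+$ equal $d\ge2$, and $\theta_0\le1/n$.

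These assumptions are compatible with all the hypotheses of (1). Free groups are residually finite, so some finite group has $D$ generators with no nontrivial relation of length at most $2T+1$. Let $G$ be its Cayley digraph, whose balls of radius $T$ induce trees. Let $G^+$ use $d$ of the generators, and take $n\theta_0<\min\{1,D/(64d)\}$.

### 4.1 Sample Complexity Analysis

**Sufficient sample complexity.** Define

$$q_0=r,\qquad q_{j+1}=1-(1-r)(1-\theta q_j)^d,\qquad \alpha_r=\sum_{t=1}^T\eta^tq_{T-t}. \tag{3}$$

Thus $q_j$ is the probability that a cascade from the root of a $d$-ary tree contains a revealed node within depth $j$.

**Theorem 4.1.** *Assume A1–A3. For every true graph in (2), `TRACE` succeeds with probability at least $1-\delta$ if*

$$C\ge\frac{12\,d\log(nd/\delta)}{\theta_0\alpha_r}.$$

*Conversely,*

$$C^*_\delta(G^+)\ge\frac{(1-\theta)\,d\,\big((1-\delta)\log(nd)-\log2\big)}{2\theta_0\alpha_r}.$$

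*With constants depending only on $\eta$,*

$$\frac{\alpha_r}{\alpha}=\begin{cases}\Theta(r)&\eta<1,\\ \Theta(\min\{rT,\sqrt r\})&\eta=1,\\ \Theta(r\min\{T,\log(2/r)\})&\eta>1.\end{cases} \tag{4}$$

For $\eta=1$ and $T\ge r^{-1/2}$, this gives

$$C^*_{1/4}(G^+)=\Theta\!\left(\frac{d\log(nd)}{\sqrt r\,\theta_0T}\right) \tag{5}$$

with absolute constants. The total cost $rnC^*_{1/4}$ is then $\Theta(\sqrt r)$ times its value at $r=1$. On these graphs, many partial cascades are cheaper than a few complete ones by an unbounded factor.

**Necessary sample complexity.** We next show that the exponent in (5) is the best possible on any graph.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $G^+$ be any directed graph with $\theta_e\le1-\gamma$ for all $e$, where $0<\gamma\le1/2$. For any seed law, any horizon, and any logging rule of rate at most $r$ on $G^+$,*

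$$\sum_{e\in E^+}\mathrm{KL}\big(P_{G^+-e}\,\big\|\,P_{G^+}\big)\le\psi(r)\,\mu,\qquad \psi(r)=\frac K{\gamma^2}\sqrt r\,\log^{5/2}\frac2r. \tag{6}$$

*Consequently, if $\mu>0$,*

$$C^*_\delta(G^+)\ge\frac{m\big((1-\delta)\log m-\log2\big)}{\psi(r)\,\mu}. \tag{7}$$

Under A1 we have $m=nd$, and counting paths gives $\mu\le n\theta_0\alpha$. Hence A1 and A2 give $C^*_{1/4}=\Omega\big(d\log(nd)/(\psi(r)\theta_0\alpha)\big)$ on every base graph. By (5), both (6) and (7) are tight for $\gamma=1/2$ up to the factor $\log^{5/2}(2/r)$.

The bound (7) is expressed through the average infection rate $\mu/m$. It does not bound the ratio of partial to full sample complexity on graphs where a few rarely used edges determine both.

Inequality (6) also limits the *accuracy* measured by Woo et al., which is the fraction of base edges classified correctly.

**Corollary 4.1.** *Let each base edge be true independently with probability $1/2$, with fixed parameters $\theta_e\le1-\gamma$. Assume A2, and let $\bar\mu$ be the mean of $\mu$ over the true graph. Every algorithm using $C$ samples has expected accuracy at most*

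$$\frac12+\frac12\sqrt{\frac{C\,\psi(r)\,\bar\mu}{|E|}}.$$

**Worst-case sample complexity.** The gain in (5) requires nodes to have descendants. A1 alone does not guarantee this.

**Theorem 4.3.** *Assume A1 and A2, with $1\le d<D$ and $r\theta\le1/2$. Suppose that an algorithm using $C$ samples recovers every true graph $G^+\subseteq G$ of regular in-degree $d$ with probability at least $3/4$. Then*

$$C\ge\frac{d\log\big(n/(12D^2)\big)}{8r\theta_0\alpha}.$$

For a tree-like base graph with $T\ge3$ we have $n\ge D^3$, so this matches (1) for large $n$. When $D$ is bounded, $\eta=1$ and $\theta_0=\Theta(1/n)$, it exceeds the lower bound of Woo et al. by a factor of order $\log^2n$.

### 4.2 Proofs of Theorems

We use Fano's inequality in the following form. If $e$ is uniform on $E^+$ and the samples come from $G^+-e$, their mutual information with $e$ is at most the average divergence from $P_{G^+}^{\otimes C}$. Success with probability $1-\delta$ therefore requires

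$$\frac Cm\sum_e\mathrm{KL}(P_{G^+-e}\|P_{G^+})\ge(1-\delta)\log m-\log2. \tag{8}$$

**Proof of Theorem 4.1.** By uniqueness of walks, `TRACE` marks only true edges.

Fix $e=uv\in E^+$. For $1\le t\le T$, there are $d^{t-1}$ walks of length $t$ in $G^+$ that end with $e$. All these walks have distinct starting nodes. A given starting node is the only seed with probability $\theta_0(1-\theta_0)^{n-1}\ge\theta_0/3$, and its walk is open with probability $\theta^t$. Given these events, $e$ is marked with probability $q_{T-t}$.

Now delete an edge $f\ne e$. It occurs at most once in the tree of walks ending with $e$, so it destroys at most a fraction $1/d$ of the walks of each length. It also affects at most one of the $d$ branches below $v$. For $j\ge1$, concavity in the exponent gives

$$1-(1-r)(1-\theta q_{j-1})^{d-1}\ge(1-1/d)\,q_j.$$

Hence, in every graph of (2), one sample marks a given true edge with probability at least

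$$\frac{\theta_0}{3}\Big(1-\frac1d\Big)^2\sum_{t=1}^Td^{t-1}\theta^tq_{T-t}\ge\frac{\theta_0\alpha_r}{12d}.$$

A union bound over the edges proves sufficiency.

For the converse, couple $G^+$ and $G^+-e$ using the same seeds, edge states and revealed nodes. The samples differ only if an open walk of length at most $T$ runs from a seed through $e$ to a revealed node. A union bound over the seed shows that the total variation distance is at most $\theta_0\alpha_r/d$. Also $P_{G^+}\ge(1-\theta)P_{G^+-e}$ pointwise. For $\theta<1$, it follows that

$$\mathrm{KL}(P_{G^+-e}\|P_{G^+})\le\sum_y\frac{\big(P_{G^+-e}(y)-P_{G^+}(y)\big)^2}{P_{G^+}(y)}\le\frac{2\theta_0\alpha_r}{(1-\theta)d}.$$

Now apply (8). The case $\theta=1$ is trivial. The estimates (4) are derived in Appendix A. □

**Proof of Theorem 4.2.** We show a decoder all edge states except for a random fraction of about $\sqrt r$. We then prove that it needs only polylogarithmically many further bits per $1/r$ infections to reconstruct the sample.

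*Step 1: reduction.* Put $p=1-\gamma\ge1/2$. Write the state of $e$ as $a_eb_e$, using independent Bernoulli variables with means $\theta_e/p$ and $p$. Deleting $e$ amounts to setting $b_e=0$. We will prove, for every integer $k\ge32$ and an absolute constant $K'$,

$$\sum_e\mathrm{KL}(P_{G^+-e}\|P_{G^+})\le\frac{K'}{\gamma^2}\sqrt k\,\log^{5/2}k\,\Big(\mathbb E|J|+\frac\mu k\Big). \tag{9}$$

Conditioning on $(S,O,a)$ can only increase the left side on average, by convexity of divergence. The right side is linear in the expectations. We may therefore fix $S$ and $O$, remove the edges with $a_e=0$, and assume that every edge is open with probability $p$. Then $Y$ is a function of $b$.

*Step 2: masking.* Let $B$ contain each edge with probability

$$\rho=\frac{\gamma}{8\sqrt{k\log k}},$$

independently of the other edges and of $b$. Edges in $B$ are *masked*. An edge is *clear* if it is open and unmasked. The decoder's side information is $W=(B,b_{E^+\setminus B})$.

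Since $\mathbb P[b_e=0]=\gamma$, we have $I(b_e;Y)\ge\gamma\,\mathrm{KL}(P_{G^+-e}\|P_{G^+})$. For each fixed $B$, independence of the states gives

$$\sum_{e\in B}I(b_e;Y)\le I(b_B;Y)\le I(b_B;Y\mid b_{E^+\setminus B})\le H(Y\mid b_{E^+\setminus B}).$$

Averaging over $B$ yields

$$\sum_e\mathrm{KL}(P_{G^+-e}\|P_{G^+})\le\frac{H(Y\mid W)}{\gamma\rho}. \tag{10}$$

*Step 3: relay sets.* A *link* from an infected node $x$ to a node $y$ is a directed path of length $\ell$ such that

- $1\le\ell\le k$ and $t_x+\ell\le T$;
- its last edge is open, and all its other edges are clear.

A *chain* is a sequence of nodes with a link from each node to the next. A set $A$ of infected non-seed nodes is a *relay set* if every $w\in A$ has a chain $z_0,z_1,\dots,z_h=w$ satisfying

$$z_0\in S,\qquad z_1,\dots,z_h\in A,\qquad t_{z_i}\le t_w+k\ \text{ for all }i.$$

The next two lemmas, proved in Appendix A, say that relay sets are cheap to describe and that small ones exist.

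**Lemma 4.1.** *If $A=A(b,B)$ is always a relay set containing $J$, then*

$$H(Y\mid W)\le\frac{8\mu}k+6\log k\cdot\mathbb E|A|.$$

**Lemma 4.2.** *There is such a choice of $A$ with*

$$\mathbb E|A|=O\Big(\log k\cdot\Big(\mathbb E|J|+\frac\mu k\Big)\Big),$$

*where the implied constant is absolute.*

Together with (10), these lemmas prove (9). Taking $k=\lceil32/r\rceil$ gives (6), and (8) then gives (7). □

**Proof of Corollary 4.1.** Fix $e\in E$ and reveal the rest of the true graph. Let $\kappa_e$ be the divergence of the sample law without $e$ from the law with $e$. By Pinsker's inequality, $e$ is classified correctly with probability at most $\frac12+\frac12\sqrt{C\kappa_e/2}$. The edge is present with probability $1/2$ independently of $\kappa_e$, so (6) gives $\sum_{e\in E}\mathbb E\kappa_e\le2\psi(r)\bar\mu$. Average over $e$ and apply Jensen's inequality. □

**Proof of Theorem 4.3.** Say that two nodes conflict if they are adjacent or have a common out-neighbor in $G$. At least $n/2$ nodes have out-degree at most $2D$, and each of these conflicts with at most $2D^2+D$ others. Greedy selection gives a conflict-free set $X$ with $|X|\ge n/(6D^2)$.

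Each node outside $X$ has at most one base in-neighbor in $X$. Fix $d$ true in-neighbors for it outside $X$. For each $v\in X$, fix $d-1$ true in-neighbors and choose the last one uniformly from two further candidates, independently over $v$. In each cascade, use the same edge state for both candidates. No true edge leaves $X$, so the times outside $X$ do not depend on these choices.

Let $n_v$ count the cascades in which a candidate of $v$ is infected before time $T$. Counting paths gives $\mathbb P[t_u=t]\le\theta_0\eta^t$, so $\mathbb En_v\le2C\theta_0\alpha/\eta$.

Call $v$ *silent* if none of these $n_v$ cascades has both $v$ revealed and its variable edge open. Silence does not depend on the choices, and the samples do not depend on the choices at silent nodes. Given the times outside $X$, the nodes of $X$ are silent independently, with probabilities $(1-r\theta)^{n_v}\ge\exp(-2r\theta n_v)$.

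Let $\bar n$ be the average of the $n_v$. By Jensen's inequality, the success probability is at most

$$\mathbb E\,2^{-\#\{\text{silent nodes}\}}\le\mathbb E\exp\Big(-\tfrac12|X|\exp(-2r\theta\bar n)\Big).$$

By Markov's inequality, $2r\theta\bar n\le8Cr\theta_0\alpha/d$ with probability at least $1/2$. If $C$ is below the stated bound, the success probability is therefore at most $\frac12+\frac12\exp(-1)<\frac34$. □

## 5 Conclusion

The factor $1/r$ of Woo et al. is necessary in the worst case, but critical cascades on regular tree-like graphs reduce it to $1/\sqrt r$. When transmission probabilities are bounded away from one, no graph and no logging rule improves the exponent of the information per infection. We do not know whether the logarithmic factor in (6) can be removed.

## A Proof of Lemmas

Except in the derivation of (4), we work in the reduced model from the proof of Theorem 4.2.

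**Proof of Lemma 4.1.** We describe a decoder that sees $W$ and asks questions. It keeps a set of *known* nodes together with their true times. Initially this set is $S$. Define

$$\hat t(u)=\min_{x\text{ known}}\big\{t_x+\text{distance from }x\text{ to }u\text{ along clear edges}\big\}.$$

If $\hat t(u)\le T$, then $t_u\le\hat t(u)$. An edge $uy$ is *eligible* if

- $\hat t(u)<T$;
- $y$ is neither known nor discarded;
- $uy$ is clear, or it is masked and has not been reported closed.

While an eligible edge exists, the decoder takes one minimizing $\hat t(u)$, with a fixed rule for ties, and performs the following round.

1. If $y$ is met for the first time, ask whether $y\in A$. If not, discard $y$ and end the round.
2. If $uy$ is masked, ask whether it is open. If not, end the round.
3. Ask for the offset $\hat t(u)+1-t_y$, and whether $y\in J$. The node $y$ becomes known.

Each round makes its edge permanently ineligible, so the procedure terminates.

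*Correctness.* Suppose that $w\in A$ is not yet known, and let $z_i$ be the first unknown node of its chain. Let $u'z_i$ be the last edge of the link from $z_{i-1}$ to $z_i$. Nodes of $A$ are never discarded, so this edge is eligible. Moreover,

$$\hat t(u')+1\le t_{z_{i-1}}+k\le t_w+2k. \tag{11}$$

Thus the decoder cannot stop before all of $A$ is known. Since $J\subseteq A$, the transcript $\Pi$ of answers, together with $W$, determines $Y$.

The offset in item 3 is nonnegative because $uy$ is open. It is at most $2k$, by (11) with $w=y$ and the minimality of $\hat t(u)$.

*Number of nodes met.* A non-seed node $y$ is met only if it has an in-neighbor infected before $T$. A shortest open path to an earliest in-neighbor avoids $y$. Hence this event, and the set of earliest in-neighbors, do not depend on the edges entering $y$. Given the event, $y$ is infected with probability at least $p$. The expected number of nodes met is therefore at most $\mu/p\le2\mu$.

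*Entropy.* Assign weights to the answers as follows.

- In item 1, "yes" has weight $1/k$ and "no" has weight $1-1/k$.
- In item 2, "open" has weight $1/4$ and "closed" has weight $3/4$.
- In item 3, each of the $4k+2$ answers has weight $1/(4k+2)$.

Given $W$, the past answers determine the next question or the decision to stop. So the products of weights sum to at most one over the possible transcripts. Let $F$ count the answers "closed". We have $-\log(1-1/k)\le2/k$ and $4k(4k+2)\le k^3$, so Gibbs' inequality gives

$$H(\Pi\mid W)\le\frac{4\mu}k+3\log k\cdot\mathbb E|A|+\log\tfrac43\cdot\mathbb EF. \tag{12}$$

Given $W$, a transcript with $F$ such answers requires $F$ specified masked edges to be closed. Its conditional probability is at most $\gamma^F\le2^{-F}$. Hence $H(\Pi\mid W)\ge\log2\cdot\mathbb EF$. As $\log\frac43\le\frac12\log2$, the last term of (12) is at most $\frac12H(\Pi\mid W)$. Rearranging proves the lemma. □

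Lemma 4.2 needs two auxiliary results.

**Lemma A.1.** *Let $\mathcal E$ be an event on finitely many i.i.d. Bernoulli variables. Suppose it is decided by a procedure that reads distinct variables adaptively and always stops before reading $k$ ones. Then, with subscripts denoting the Bernoulli parameter,*

$$\mathbb P_{p(1-\rho)}[\mathcal E]\ge\tfrac12\mathbb P_p[\mathcal E]-k^{-4}.$$

*Proof.* Supply the answers from an i.i.d. sequence, and let $N$ count the ones among its first $4k$ terms. Call this prefix typical if $|N-4kp|\le\sqrt{8k\log k}$. By Hoeffding's inequality, it is atypical with $\mathbb P_p$-probability at most $2k^{-4}$.

Since $p\ge1/2$ and $k\ge32$, a typical prefix has $N\ge k$, so it decides $\mathcal E$. Its likelihood ratio between the parameters $p(1-\rho)$ and $p$ is

$$(1-\rho)^N(1+p\rho/\gamma)^{4k-N}.$$

Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the logarithm of this ratio is at least

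$$\frac\rho\gamma(4kp-N)-\frac{4k\rho^2}{\gamma^2}\ge-\frac1{\sqrt8}-\frac1{16\log k}>-\log2.$$

Sum over the typical prefixes on which the procedure accepts. □

Fix an order on $V$. The *infector* of an infected non-seed node $y$ is the first $u$ such that $uy$ is open and $t_u=t_y-1$. Infectors define the *infection forest*. Below, children and descendants refer to this forest, and each node is its own descendant.

Let $R_\tau(x)$ be the set of descendants of $x$ infected by time $\tau$, and put $L=\lceil4\log_2k\rceil$. An infected non-seed node $x$ is *good* if the following holds whenever $t_x\le\tau\le\min\{T,t_x+k-1\}$ and $|R_\tau(x)|\le k$:

> Every $y\in R_\tau(x)$ is reached from $x$ by a chain of at most $2L$ links, with all nodes of the chain in $R_\tau(x)$.

Otherwise $x$ is *bad*.

**Lemma A.2.** *The expected number of bad nodes is at most $3\mu/k^2$.*

*Proof.* Fix $x$ and $1\le\sigma\le T$. Condition on the sets of nodes infected at times $0,\dots,\sigma$, with $t_x=\sigma$. It suffices to show that $x$ is bad with conditional probability at most $3/k^2$. Remove the nodes infected before $\sigma$. The conditioning does not affect the remaining edge states or the mask.

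*A two-color construction.* Take independent copies $\omega$ and $\beta$ of the set of open edges. Red nodes use $\omega$, and blue nodes use $\beta$. At time $\sigma$, color $x$ red and color the other nodes of time $\sigma$ blue. At each time $t+1\le T$, an uncolored node $y$ takes the color of the first node $u$ that was colored at time $t$ and has $uy$ in its own copy. If there is no such $u$, then $y$ stays uncolored.

Take the actual state of an edge from $\omega$ if its tail becomes red, and from $\beta$ otherwise. The copy is chosen before either state of that edge is inspected. Thus the actual states have the correct law and are independent of $B$. The coloring times are the infection times, and the red nodes are exactly the descendants of $x$.

*Monotonicity.* Fix $\beta$, and run the construction with red edge sets $\omega'\subseteq\omega''$. We claim:

- a node that turns red at time $t$ under $\omega'$ is red by time $t$ under $\omega''$;
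- a node that turns blue at time $t$ under $\omega''$ is blue by time $t$ under $\omega'$.

We use induction on $t$, the case $t=\sigma$ being immediate. Let $y$ turn red at time $t>\sigma$ under $\omega'$, through $u$. By induction, $u$ is red by time $t-1$ under $\omega''$, so $y$ is colored there at some time $s\le t$. Suppose that it turns blue, through $v$. By induction, $v$ is blue by time $s-1$ under $\omega'$, which forces $s=t$. Then $u$ and $v$ are both colored at exactly time $t-1$ in both runs, and both can transmit to $y$. The tie is resolved for $u$ in one run and for $v$ in the other, a contradiction. The second statement is symmetric.

*Unmasking in stages.* Fix $\tau$ with $\sigma\le\tau\le\min\{T,\sigma+k-1\}$. Let $R(\omega')$ be the set of nodes that are red by time $\tau$ under $\omega'$. Thus $R(\omega)=R_\tau(x)$. Define $U_0=\emptyset$ and

$$\omega_g=\{uy\in\omega:\ uy\notin B\ \text{ or }\ u\in U_g\},\qquad U_{g+1}=R(\omega_g).$$

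By monotonicity, $U_0\subseteq U_1\subseteq\dots\subseteq R(\omega)$.

Let $\mathcal F_g$ record $\beta$, the sets $U_1,\dots,U_g$, and the $\omega$-states and masks of all edges with tails in $U_g$. Computing these sets inspects no other $\omega$-states or masks. Given $\mathcal F_g$, the sets $\omega$ and $\omega_g$ therefore agree on the recorded edges. On the remaining edges they are i.i.d. with parameters $p$ and $p(1-\rho)$, respectively.

Fix $1\le j\le k$. Given $\mathcal F_g$, we can decide whether $|R(\cdot)|\ge j$ by simulating the coloring. For each uncolored node, test its possible infectors in order until one succeeds. Stop when time $\tau$ is completed or $j$ nodes are red. Each open red edge that is read creates a new red node, so fewer than $k$ ones are read. Lemma A.1 and the inclusion $U_{g+1}\subseteq R(\omega)$ give

$$\mathbb P\big[|U_{g+1}|<j\le|R(\omega)|\;\big|\;\mathcal F_g\big]\le\tfrac12\,\mathbb P\big[j\le|R(\omega)|\;\big|\;\mathcal F_g\big]+k^{-4}.$$

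Put $\pi_g=\mathbb P[|U_g|<j\le|R(\omega)|]$. Multiplying by the indicator of $|U_g|<j$ and averaging gives $\pi_{g+1}\le\pi_g/2+k^{-4}$. Hence

$$\pi_L\le2^{-L}+2k^{-4}\le3k^{-4}.$$

Take a union bound over $j$ and $\tau$. Except with probability $3/k^2$, we have $U_L=R_\tau(x)$ for every $\tau$ under consideration with $|R_\tau(x)|\le k$.

*Building chains.* We show that, for $g\ge1$, each node of $U_g$ is reached from $x$ by a chain in $U_g$ with at most $2g$ links. For $g=1$, the red paths under $\omega_0$ are clear and end by time $\tau$, so one link suffices.

Let $y\in U_{g+1}\setminus U_g$. Follow its red path from $x$ under $\omega_g$. Let $z$ be the last node of this path in $U_g$, and let $z'$ be the next node. All nodes of the path are red under $\omega$, so its edges are actually open. The edges after $z'$ have tails outside $U_g$, so they are clear.

By monotonicity, the true times of $z$ and $z'$ are at most their coloring times under $\omega_g$. The path ends by time $\tau\le T$ and has length less than $k$. Thus $zz'$ is a link, and so is the rest of the path unless $z'=y$. Appending these links to the chain of $z$ completes the induction. □

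**Proof of Lemma 4.2.** Remove the seeds from the infection forest, leaving $M$ nodes. Call a node *essential* if it has a descendant in $J$ or has at least $k$ descendants. The essential nodes form a subforest closed under taking ancestors. Each of its leaves lies in $J$ or has at least $k$ descendants, and distinct leaves have disjoint descendant sets. So it has at most $|J|+M/k$ leaves.

Cut this subforest immediately below every node of $J$ and every node with two or more essential children. There are no more branching nodes than leaves, so this gives at most $3|J|+2M/k$ directed paths.

Give each essential node a weight equal to one plus the total number of descendants of its non-essential children. The weights sum to at most $M$. Moving down each path, end the current *piece* as soon as its weight reaches $k$ or the path ends. There are at most $3|J|+3M/k$ pieces, and every node of $J$ is the bottom of a piece.

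Consider a piece with top $x$ and bottom $y$. Its nodes other than $y$ have total weight at most $k-1$. These weights count all descendants of $x$ that are not descendants of $y$. Therefore

$$t_y-t_x\le k-1,\qquad|R_{t_y}(x)|\le k.$$

If $x$ is good, put into $A$ the nodes of a chain from $x$ to $y$ in $R_{t_y}(x)$ with at most $2L$ links. If $x$ is bad, put the whole piece into $A$. It has at most $k$ nodes, and it is a chain because every forest edge is a link. In both cases, the selected nodes have times in $[t_x,t_y]$.

The infector of the top of a piece is a seed or the bottom of another piece. Concatenation therefore gives a chain from a seed to each $w\in A$. Its nodes from earlier pieces are infected before $w$, and those from the piece of $w$ are infected by time $t_w+k$. Thus $A$ is a relay set containing $J$. By Lemma A.2,

$$\mathbb E|A|\le(2L+1)\Big(3\,\mathbb E|J|+\frac{3\mu}k\Big)+k\cdot\frac{3\mu}{k^2}.$$

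Since $L=O(\log k)$, the lemma follows. □

**Derivation of (4).** The sequence $q_j$ is nondecreasing, and a union bound gives

$$r\le q_j\le r\sum_{i=0}^j\eta^i. \tag{13}$$

This proves the case $\eta<1$.

Let $\eta=1$. For $d\ge2$ and $0\le q\le1$,

$$q-q^2/2\le1-(1-q/d)^d\le q-q^2/4.$$

The upper estimate gives $q_j\le q_{j+1}\le r+q_j-q_j^2/4$, so $q_j\le2\sqrt r$. While $q_j\le\sqrt r/2$, the lower estimate gives

$$q_{j+1}-q_j\ge r(1-q_j)-q_j^2/2\ge3r/8.$$

Together with (13), these show that

$$\tfrac38\min\{r(j+1),\sqrt r\}\le q_j\le2\min\{r(j+1),\sqrt r\}.$$

Sum over $j<T$ and use $\alpha=T$.

Let $\eta>1$. Then $q_{j+1}\ge1-\exp(-\eta q_j)\ge\eta q_j/(1+\eta q_j)$. Taking reciprocals and iterating gives

$$\frac1{q_j}\le\frac\eta{\eta-1}+\frac1{r\eta^j}.$$

With (13), this shows that $q_j=\Theta(\min\{1,r\eta^j\})$. Since $\alpha=\Theta(\eta^T)$,

$$\frac{\alpha_r}\alpha=\Theta\Big(\sum_{j<T}\min\{\eta^{-j},r\}\Big)=\Theta\big(r\min\{T,\log(2/r)\}\big).\qquad\square$$
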